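# Sequential feature selection at the optimal signal strength for the high-dimensional Cox model with unmeasured risk factors

Claude

*Autonomous unpublished manuscript*

**Abstract** Selection consistency for the high-dimensional Cox model is proved under the assumption that every risk factor is among the measured features. We show that this assumption matters. For every law of an independent unmeasured factor, except those that preserve proportional hazards, there is a censoring mechanism under which partial likelihood with the extended BIC selects a wrong model with probability tending to one. We then construct a polynomial-time sequential procedure that does not need the assumption. The law of the unmeasured factor and the baseline hazard are unknown, the features may be correlated and non-Gaussian, and censoring may depend on all features in an unspecified way. With $n$ subjects and $p_0$ relevant features among $p$, the procedure recovers the relevant set exactly when the nonzero coefficients exceed a constant multiple of $\sqrt{\ln p/n}$ and $p_0\ln p\le n^\alpha$, for any fixed $\alpha<1$. This order of signal strength is necessary even when nothing is unmeasured.

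**Keywords** Sequential feature selection · Selection consistency · Frailty · Covariate-dependent censoring · Matched pairs · High-dimensional

## 1 Introduction

Genomic survival studies try to identify the few features, among many thousands, that affect the time to an event. Most of the theory for this task concerns the model of Cox (1972). Penalized partial likelihood is studied by Tibshirani (1997), Bradic et al. (2011) and Huang et al. (2013). Sequential methods, which add one feature at a time, are studied by Hong et al. (2019), Yu and Luo (2022) and Lin et al. (2023).

Our starting point is the procedure of Yu and Luo (2022). It adds the feature with the largest partial profile score (PPS) and stops by the extended BIC (EBIC) of Chen and Chen (2008). Its consistency is proved for a fixed number of relevant features whose marginal signals are of larger order than $(\ln p/n)^{1/4}$. The main difficulty is that a Cox model with a relevant feature left out is no longer a Cox model. The intermediate fits are therefore misspecified, and their scores depend on the censoring mechanism. Yu and Luo control these scores by assumption until the last relevant feature enters and the model becomes correct.

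In a real study the model may never become correct, because some risk factors are not measured. They multiply the hazard by an unobserved frailty (Lancaster 1979). The resulting bias is well documented (Struthers and Kalbfleisch 1986; Bifenzi and Jacqmin-Gadda 2026). We ask whether the relevant measured features can still be found exactly, and at what cost in signal strength.

Likelihood methods apply when the frailty law is specified (Liu and Zeng 2013). When it is not, the standard tool is the partial rank estimator of Khan and Tamer (2007), which extends that of Han (1987) to covariate-dependent censoring. Smoothed and penalized versions are given by Song et al. (2007), Dai and Li (2013) and Shi et al. (2018), and their objectives are not concave. Xu et al. (2020) use a rank statistic for marginal screening. For uncensored monotone index models with general designs, Dai et al. (2021) give a polynomial-time estimator with Euclidean error of order $\sqrt{p_0}\ln(np)/n^{1/3}$. We know of no published polynomial-time procedure that is selection consistent for $p>n$ under unknown frailty, a general design and unspecified censoring, at any signal strength.

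We give such a procedure and show that it needs only the optimal signal strength $\sqrt{\ln p/n}$, for sparsity almost linear in $n$. A Euclidean error bound cannot yield this conclusion, since even the optimal one is too large by a factor $\sqrt{p_0}$. A Newton step does not yield it either, since its quadratic remainder, of order $p_0/n$, exceeds the signal once $p_0\gg\sqrt{n\ln p}$. Our procedure compares subjects matched on estimated risk, which removes the first-order effect of the unknown hazard without modelling censoring. It then removes the higher-order bias recursively, from the coefficients and the fitted hazard together.

Section 2 describes the procedure. Section 3 states the assumptions and results, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The Cox model with unmeasured risk factors

Let $Z\in\mathbb R^p$ be the measured features, and let $V\ge0$ be an unobserved variable independent of $Z$. The survival time $T$ has hazard

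$$\lambda(t\mid Z,V)=V\lambda_0(t)\exp(\beta_0^\top Z).\tag{1}$$

Both $\Lambda_0(t)=\int_0^t\lambda_0$ and the law of $V$ are unknown. The Cox model is the case $V\equiv1$. The censoring time $C$ is at most the study length $\tau$ and is independent of $T$ given $Z$. We observe $n$ independent copies of $(X,\delta,Z)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$.

Put $\eta_i=\beta_0^\top Z_i$, $Y_i(t)=I(X_i\ge t)$ and $N_i(t)=I(X_i\le t,\delta_i=1)$. Given $Z_i$ alone, the cumulative hazard is $\Lambda(t,\eta_i)$, where

$$\Lambda(t,\eta)=-\ln E\exp\{-V\Lambda_0(t)e^\eta\}.$$

Hence $M_i(t)=N_i(t)-\int_0^tY_i(u)\,\Lambda(du,\eta_i)$ is a martingale in the observed filtration.

The target is $s_0=\{k:\beta_{0k}\ne0\}$, of size $p_0$. Only the direction $\theta=\beta_0/\|\beta_0\|$ matters for this purpose, where $\|\cdot\|$ is the Euclidean norm. A vector is $k$-sparse if it has at most $k$ nonzero entries.

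### 2.2 The matched pair score

Take a batch of $2m$ subjects and a unit vector $b$. To *match on $b$*, sort the batch by $U_i=b^\top Z_i$, and pair the first subject with the second, the third with the fourth, and so on. For a pair $(i,j)$ with $U_i\le U_j$, put

$$D_{ij}=Z_i-Z_j,\qquad X_{ij}=\min(X_i,X_j),\qquad y_{ij}=\int_0^\tau Y_j\,dN_i-\int_0^\tau Y_i\,dN_j .$$

Thus $y_{ij}\in\{-1,0,1\}$ records which member, if either, is seen to fail first. The matched pair score is

$$\psi(b)=\frac1m\sum_{(i,j)}y_{ij}D_{ij}.$$

Whatever the censoring law, the residuals

$$\mu_{ij}=y_{ij}-\{\Lambda(X_{ij},\eta_i)-\Lambda(X_{ij},\eta_j)\}=\int_0^\tau Y_j\,dM_i-\int_0^\tau Y_i\,dM_j\tag{2}$$

are independent and centered given the features. Since $\Lambda$ is nondecreasing in $\eta$, each pair contributes a nonnegative amount to the conditional mean of $\theta^\top\psi(b)$. Matching makes $b^\top\psi(b)$ negligible. A small step along $\psi(b)$ therefore turns $b$ toward $\theta$.

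The sign property is due to Khan and Tamer (2007), and risk-matched comparisons appear in the win ratio of Pocock et al. (2012). Updating on points near the current separating hyperplane is a device from active learning (Yan and Zhang 2017). Chen et al. (2026) use a globally stable warm start for uncensored monotone index models.

To remove bias, we replace powers of the unknown index by products of independent estimates, an idea from smooth functional estimation (see Koltchinskii and Li 2023). For an interval $I=[u_I,u_I+h)$, write $\bar u=(u-u_I)/h$ and

$$P(u)=(1,\bar u,\dots,\bar u^K)^\top.$$

Let $P[u_1,\dots,u_K]$ be the vector whose $l$th entry, $0\le l\le K$, is the average of $\prod_{r\in S}\bar u_r$ over the subsets $S\subset\{1,\dots,K\}$ of size $l$. It is symmetric and affine in each argument, and $P[u,\dots,u]=P(u)$.

### 2.3 A sequential feature selection procedure

The inputs are $\alpha\in(0,1)$ and two constants $R,A\ge1$. Set

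$$h=n^{-(1-\alpha)/60},\qquad K=\Big\lceil\frac{60}{1-\alpha}\Big\rceil,\qquad \rho=\Big\lceil\frac{h^{12}n}{\ln p}\Big\rceil,\qquad q=\Big\lceil\frac{h^{9}n}{\ln p}\Big\rceil,$$

and let $\varepsilon_n=\sqrt{\ln p/n}$ and $\zeta=A\varepsilon_n$. Subjects left over when batches are formed are ignored.

**Step 1 (warm start).** Divide half of the sample into $\lceil h^{-11}\rceil$ batches of equal even size. Let $b_0$ have its first $\rho$ entries equal to $\rho^{-1/2}$ and the others zero. Given $b_t$, compute $b_t+h^{10}\psi(b_t)$ on a new batch, keep the $\rho$ entries largest in absolute value, and normalize to obtain $b_{t+1}$. Call the last iterate $b$. From now on $U_i=b^\top Z_i$.

**Step 2 (windows).** Divide the other half into $K^K$ batches of equal size $2m$. Call an interval $[lh,(l+1)h)\subset[-R,R]$, with $l$ an integer, a *window* if at least a fraction $h/R^2$ of the first batch has $U_i$ in it and $X_i=\tau$.

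**Step 3 (refinement).** This operation takes vectors $x_1,\dots,x_K$, with mean $\bar x$, and a new batch. It returns one vector.

(a) For each window $I$, put $\tilde P(z)=P[x_1^\top z,\dots,x_K^\top z]$. Compute the following instrumental version of the estimator of Aalen (1980):

$$\hat a(t)=\int_0^t\tilde\Gamma(u)^{-1}\sum_{U_i\in I}P(U_i)\,dN_i(u),\qquad \tilde\Gamma(u)=\sum_{U_i\in I}Y_i(u)P(U_i)\tilde P(Z_i)^\top .$$

(b) Match the batch on $b$. Retain the pairs with $U_i$ in a window and $U_j-U_i\le h^4$. Assign each retained pair to $\mathcal P_1$ or $\mathcal P_2$ by a fair coin. Using for each pair the window that contains $U_i$, put

$$\hat\psi=\frac1m\sum_{\mathcal P_1}D_{ij}\Big[y_{ij}-\hat a(X_{ij})^\top\{\tilde P(Z_i)-\tilde P(Z_j)\}\Big],$$

$$\hat J=\frac1m\sum_{\mathcal P_2}\{\hat a(X_{ij})^\top P'(U_i)\}D_{ij}D_{ij}^\top,$$

$$Q(x)=\hat\psi^\top(x-\bar x)-\tfrac12(x-\bar x)^\top\hat J(x-\bar x)-\tfrac12(1-b^\top x)^2 .$$

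(c) Let $Q(s)$ be the maximum of $Q(x)$ over vectors supported in $s$. Start with $s$ equal to the support of $b$. Add a feature if this raises $Q(s)$ by more than $2\zeta^2$, or delete one if this lowers $Q(s)$ by less than $\zeta^2$. Repeat until no move is available, and return the maximizer on $s$. This is a forward-backward search in the manner of Zhang (2011).

If a required inverse or unique maximizer does not exist, or if the search reaches $q$ features or $q$ moves, the operation returns $b$.

**Step 4 (recursion).** The estimate of level 0 is $b$. An estimate of level $l+1$ is the refinement of $K$ estimates of level $l$ computed from disjoint collections of batches. The output $\hat x$ is an estimate of level $K$, and the selected set is its support.

The recursion uses $1+K+\dots+K^{K-1}<K^K$ batches. For fixed $\alpha$ and $R$, a direct implementation takes $O(n^3p)$ arithmetic operations.

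## 3 Theoretical properties

### 3.1 Assumptions

The model may change with $n$, while $L>1$ and $\alpha\in(0,1)$ are fixed.

(A1) $\Pr(X=\tau)\ge1/L$.

(A2) For every set $s$ with $|s|\le n$, each orthogonal projection of $Z_s$ onto a subspace of dimension one or two has a density bounded by $L$. Also, $E\exp\{(v^\top Z_s)^2/L^2\}\le2$ for all unit vectors $v$.

(A3) $\Pr\{1/L\le V\Lambda_0(\tau)\le L\}\ge1/L$.

(A4) $1/L\le\|\beta_0\|\le L$.

(A5) $p\ge n$ and $p_0\ln p\le n^\alpha$.

Condition (A1) is the follow-up condition of Yu and Luo (2022). It is our only restriction on censoring beyond conditional independence. The censoring law need not be sparse or continuous in $Z$.

Condition (A2) holds for centered Gaussian features whose sparse eigenvalues are bounded above and below. It also holds for any sub-Gaussian vector with independent isotropic Gaussian noise added. It requires no symmetry, irrepresentability or partial orthogonality, but it excludes discrete features.

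Condition (A3) holds, for some $L$, for every fixed frailty law with $\Pr(V>0)>0$, provided $0<\Lambda_0(\tau)<\infty$. Infinite means and cure fractions are allowed.

Condition (A4) bounds the Euclidean norm, where Yu and Luo bound an $\ell_1$ norm. It also asks that the total signal not vanish, which they do not require. We need no counterpart of their sign condition, their domination condition on population scores, or their marginal signal condition.

### 3.2 Main results

The first result shows that partial likelihood cannot be relied on in model (1). The frailty laws it excludes are the constant and positive stable ones, under which (1) is again a Cox model (Hougaard 1986).

**Theorem 1** *Suppose that $\phi(x)=-\ln Ee^{-xV}$ is not of the form $cx^a$. Let the features be independent and uniform on $[-\sqrt3,\sqrt3]$, and let $\beta_0=(1,0,\dots,0)^\top$, $\Lambda_0(t)=t$ and $\tau=1$. There is a censoring law, depending only on $(Z_1,Z_2)$, for which (A1)–(A4) hold and the following is true. If $p\ge2$ and $\ln p=o(n)$, then for every fixed EBIC parameter, the PPS procedure and forward regression both return $s_0$ with probability tending to zero.*

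The next theorem is the main result.

**Theorem 2** *There are constants $R$, $A$ and $A'$, depending only on $L$ and $\alpha$, with the following property. Under (A1)–(A5), if*

$$\min_{k\in s_0}|\beta_{0k}|\ge A'\sqrt{\frac{\ln p}{n}},\tag{3}$$

*then the output of the procedure in Sect. 2.3 satisfies*

$$\Pr\{\operatorname{sign}(\hat x_k)=\operatorname{sign}(\beta_{0k})\text{ for all }k\}\to1 .$$

*Moreover, $\|\hat x-\beta_0/(b^\top\beta_0)\|_\infty\le A'\sqrt{\ln p/n}$ with probability tending to one. Both statements are uniform over all coefficients, baseline hazards, and laws of the frailty, features and censoring that satisfy the conditions.*

The frailty structure enters the proof only through Lemma 1. Theorem 2 therefore holds for any conditional cumulative hazard $\Lambda(t,\beta_0^\top Z)$ that is continuous in $t$ and has the properties stated there.

Conditions (A4) and (3) force $p_0\ln p=O(n)$, so the exponent in (A5) can be taken arbitrarily close to its largest meaningful value. A standard Fano argument shows that the order in (3) is optimal.

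**Theorem 3** *Let $Z$ be standard normal, $V\equiv1$, $\Lambda_0(t)=t$ and $C\equiv\tau=1$. Assume (A5) and $p_0\ge2$. For large $n$, every selection rule errs with probability at least $1/2$ for some $\beta_0$ with $p_0$ nonzero entries, $1\le\|\beta_0\|\le2$ and $\min_{k\in s_0}|\beta_{0k}|\ge\frac12\sqrt{\ln p/n}$.*

## 4 Conclusion

Independent unmeasured risk factors can make selection by partial likelihood inconsistent. They do not change the order of signal strength at which exact selection is possible in polynomial time. This remains true under unspecified covariate-dependent censoring and almost linear sparsity.

The result concerns rates. The recursion uses a very large, though fixed, number of batches, and we make no claim about its performance at ordinary sample sizes. A version that reuses observations, the sharp constant in (3), and the boundary case $p_0\ln p\asymp n$ are left open.

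## Appendix

We argue along an arbitrary sequence of models satisfying the assumptions, which gives uniformity, and we take $n$ large. The constants in $\lesssim$ and $O(\cdot)$, and the positive constant $c$, depend only on $L$ and $\alpha$ and may change between occurrences. "With high probability" means with probability tending to one. By (A5),

$$\sqrt{p_0}\,\varepsilon_n\le h^{30},\qquad p_0\le h^{48}\rho,\qquad \rho\ln p\lesssim h^{12}n,\qquad q\ln p\lesssim h^9n,\qquad h^K\le1/n .$$

The $k$-sparse unit vectors have an $\epsilon$-net, formed support by support, with at most $(3p/\epsilon)^k$ points. For a vector $x$ and a matrix $G$, put

$$\|x\|_*=\sup|v^\top x|,\qquad \|G\|_*=\sup|v^\top Gv'|,$$

where $v$ and $v'$ range over $2q$-sparse unit vectors.

**Lemma 1** *We have $\partial_\eta\Lambda\ge0$. Fix $l\ge0$ and a bounded range of $\eta$. On that range $\partial_\eta\Lambda(\tau,\eta)\ge c$, and $t\mapsto\partial_\eta^l\Lambda(t,\eta)$ vanishes at zero and has total variation $O(1)$ on $[0,\tau]$. The constants may also depend on $l$ and the range.*

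**Proof of Lemma 1** Rescale $V$ so that $\Lambda_0(\tau)=1$. Let $S(y)=E\exp(-Ve^y)$ and $g=-\ln S$, so that $\Lambda(t,\eta)=g(\eta+\ln\Lambda_0(t))$.

Every derivative of $\exp(-e^y)$ is bounded, integrable and vanishes at $-\infty$. The function $S$ is a mixture of translates of this function and a constant, so its derivatives have the same properties, with the same bounds. By (A3), $S(y)\ge L^{-1}\exp(-Le^{y_0})$ for $y\le y_0$.

The derivative $g^{(l+1)}$ is a polynomial without constant term in the ratios $S^{(k)}/S$, $k\ge1$. Hence $\int_{-\infty}^{y_0}|g^{(l+1)}|\lesssim1$, and also $g^{(l)}(-\infty)=0$. This proves the claims about $t$. Finally, $g'(y)\ge E\{Ve^y\exp(-Ve^y)\}\ge0$, and (A3) bounds this expectation below on bounded sets. □

**Lemma 2** *Consider a batch of $2m$ subjects, with $m$ large.*

(a) *If $k\ln p\le m$, then with probability at least $1-e^{-m}$, we have $\sum_i(v^\top Z_i)^2\lesssim m$ for all $k$-sparse unit vectors $v$.*

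(b) *Let $b$ and $v$ be fixed orthonormal vectors supported on a common set of at most $n$ coordinates. Let $\mathcal G$ be an event concerning one subject, with $\Pr(\mathcal G)\ge1/(4L)$. With probability at least $1-e^{-cm}$, at least $cm$ of the pairs matched on $b$ have both members in $\mathcal G$ and $|v^\top D_{ij}|\ge c$.*

**Proof of Lemma 2** For fixed $v$, Markov's inequality gives $\Pr\{\sum_i(v^\top Z_i)^2>tm\}\le4^me^{-tm/L^2}$. A union bound over a $1/4$-net proves (a).

For (b), intersect $\mathcal G$ with $\{|U|\le u_0\}$, where $U=b^\top Z$ and the constant $u_0$ is large enough that the probability remains at least $1/(8L)$. Put $N=2m$ and cut the line into intervals $I_1,\dots,I_N$, each of probability $1/N$ under the law of $U$. Define

$$\pi_l=\Pr(U\in I_l,\mathcal G),\qquad \pi_l'=2\epsilon L\,|I_l\cap[-u_0,u_0]|.$$

By (A2), $\Pr(U\in I_l,\mathcal G,|v^\top Z-z|<\epsilon)\le\pi'_l$ for every $z$. Choose the constant $\epsilon$ so that $2\sum_l\pi'_l\le1/(16L)$.

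Call $I_l$ productive if it contains exactly three subjects, all in $\mathcal G$, whose values of $v^\top Z$ are mutually at least $\epsilon$ apart. The expected number of productive intervals is at least

$$\binom N3\Big(1-\frac1N\Big)^{N-3}\sum_l(\pi_l-2\pi_l')_+^3\ge\binom N3\frac{1}{e(16L)^3N^2}\ge cN,$$

by Jensen's inequality. Changing one subject changes this number by at most two. The bounded differences inequality shows that it exceeds $cN/2$ with probability at least $1-e^{-cm}$. Among any three consecutive subjects in the sorted batch, two form a pair. □

**Lemma 3** *With high probability, the warm start satisfies $\|b-\theta\|\lesssim h^5$.*

**Proof of Lemma 3** Write $\gamma=h^{10}$ and $c_t=b_t^\top\theta$. Here the batches have $m\asymp nh^{11}$ pairs, so $2\rho\ln p\le m$ and $\sqrt{\ln n/m}\le\gamma$. Condition on $b_t$ and write $\psi=\psi(b_t)$. Each event used below has probability $1-O(n^{-2})$, so with high probability all of them hold for all $t$.

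The matching gaps are disjoint intervals, so

$$\sum|b_t^\top D_{ij}|\le2\max_i|b_t^\top Z_i|\lesssim\sqrt{\ln n}.\tag{4}$$

In particular $|b_t^\top\psi|\lesssim\gamma$. By Lemma 2(a) and the Cauchy–Schwarz inequality, $\|\psi_s\|\lesssim1$ whenever $|s|\le2\rho$. Lemma 2(a) and Hoeffding's inequality show that $\theta^\top\psi$ is within $O(\gamma)$ of its conditional mean given the features.

By (2), this mean is an average of nonnegative terms. Let

$$\mathcal G=\{\Pr(X=\tau\mid Z)\ge1/(2L),\ |\theta^\top Z|\le u_0\}.$$

For a large constant $u_0$, (A1) and (A2) give $\Pr(\mathcal G)\ge1/(4L)$. By Lemma 1, a pair with both members in $\mathcal G$ contributes at least $c(\theta^\top D_{ij})^2$.

If $|c_t|<1$, write $\theta=c_tb_t+(1-c_t^2)^{1/2}v$ with $v$ a unit vector orthogonal to $b_t$. Then

$$(\theta^\top D_{ij})^2\ge\tfrac12(1-c_t^2)(v^\top D_{ij})^2-(b_t^\top D_{ij})^2.$$

Lemma 2(b) and (4) now give

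$$\theta^\top\psi\ge c(1-c_t^2)-O(\gamma).$$

This also holds when $|c_t|=1$, by nonnegativity.

Let $x$ be the truncation of $b_t+\gamma\psi$. Its norm is at least that of the restriction of $b_t+\gamma\psi$ to the support of $b_t$. It is at most that of the restriction to the union of the supports of $b_t$ and $x$. Hence $\|x\|=1+O(\gamma^2)$.

Each discarded entry is at most $\|x\|/\sqrt\rho$ in absolute value. Truncation therefore changes the inner product with $\theta$ by at most $2\sqrt{p_0/\rho}\lesssim\gamma^2$. It follows that

$$c_{t+1}\ge c_t+c\gamma(1-c_t^2)-O(\gamma^2).$$

Since $|c_0|\le\sqrt{p_0/\rho}$, induction gives $c_t\ge-1/2$ and

$$1-c_{t+1}\le(1-c\gamma/2)(1-c_t)+O(\gamma^2).$$

After $\lceil h^{-11}\rceil$ steps, $\|b-\theta\|^2=2(1-b^\top\theta)\lesssim\gamma$. □

**Lemma 4** *Let $Q$ be quadratic with Hessian $-\hat G$, where $0<\kappa_1\le v^\top\hat Gv\le\kappa_2$ for all $2q$-sparse unit vectors $v$. There is $c_*>0$, depending only on $\kappa_1$ and $\kappa_2$, with the following property. Suppose that $x^\circ$ has support $s_0$, that $\nabla Q(x^\circ)=z+\omega$ with $z_{s_0}=0$, and that*

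$$\|z\|_\infty\le c_*\zeta,\qquad \min_{k\in s_0}|x_k^\circ|\ge\frac{\zeta}{c_*},\qquad \rho+\frac{\|b-x^\circ\|^2+\|\omega\|_*^2}{\zeta^2}\le c_*q .\tag{5}$$

*Then the search in Step 3(c) stops before reaching $q$ features or $q$ moves. Its output $x$ satisfies $\|x-x^\circ\|\le2\|\omega\|_*/\kappa_1$, and its nonzero entries are at least $\zeta\sqrt{2/\kappa_2}$ in absolute value.*

**Proof of Lemma 4** Put $\Psi(s)=Q(s)-Q(x^\circ)-\frac32\zeta^2|s|$. Every move raises $\Psi$ by at least $\zeta^2/2$. If $x$ is supported in $s$ and $|s|\le q$, then

$$|\nabla Q(x^\circ)^\top(x-x^\circ)|\le\big(c_*\zeta\sqrt{|s|}+\|\omega\|_*\big)\|x-x^\circ\|.$$

For small $c_*$, completing the square gives $\Psi(s)\le\|\omega\|_*^2/\kappa_1-\zeta^2|s|$. Evaluating $Q$ at $b$ shows that the initial value of $\Psi$ is at least a negative constant times $\zeta^2\rho+\|b-x^\circ\|^2+\|\omega\|_*^2$. By the last condition in (5), both the size of $s$ and the number of moves stay below $q$.

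Let $s$ be the final set and $x$ the output. The gradient of $Q$ at $x$ vanishes on $s$. Adding $k$ would gain at least $\{\nabla_kQ(x)\}^2/(2\kappa_2)$, so $\|\nabla Q(x)\|_\infty\le2\zeta\sqrt{\kappa_2}$. Deleting $k\in s$ would lose at most $\kappa_2x_k^2/2$, so $|x_k|\ge\zeta\sqrt{2/\kappa_2}$.

With $\Delta=x-x^\circ$,

$$\begin{aligned}\kappa_1\|\Delta\|^2&\le\Delta^\top\{\nabla Q(x^\circ)-\nabla Q(x)\}\\&\le\|\omega\|_*\|\Delta\|+c_*\zeta\sum_{k\in s\setminus s_0}|\Delta_k|+2\zeta\sqrt{\kappa_2}\sum_{k\in s_0\setminus s}|\Delta_k| .\end{aligned}$$

In the first sum $|\Delta_k|\ge\zeta\sqrt{2/\kappa_2}$, and in the second $|\Delta_k|\ge\zeta/c_*$. For small $c_*$, each of the last two terms is therefore at most $\kappa_1\|\Delta\|^2/4$. □

We now prepare the analysis of the recursion, in which $m\asymp n$. Choose $R\ge16L$ so large that (A2) gives $\Pr(|U|>R-1)\le1/(4L)$. By Hoeffding's inequality, the frequencies in Step 2 are uniformly within $o(h)$ of their means with high probability. The rejected intervals then have total mass at most $4/R$ on $\{X=\tau\}$. Hence

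$$\Pr(U\in I,X=\tau)\ge\frac h{2R^2}\ \text{ for each window }I,\qquad \Pr(U\text{ lies in a window},\,X=\tau)\ge\frac1{2L}.\tag{6}$$

From here on we condition on $b$ and the windows, and assume (6) and the conclusion of Lemma 3. Put

$$\theta^*=\frac{\beta_0}{b^\top\beta_0},\qquad f(t,u)=\Lambda(t,(b^\top\beta_0)u).$$

Then $b^\top\theta^*=1$, $\|\theta^*-b\|\lesssim h^5$ and $\Lambda(t,\eta_i)=f(t,\theta^{*\top}Z_i)$.

Call an estimate $x$ *$B$-accurate* if there is a vector $\xi$, supported in $s_0$ and determined by the batches and coins used for $x$, such that

$$\sup_{\|v\|=1}\Pr(|v^\top\xi|>C_0\varepsilon_n)=O(p^{-3})\tag{7}$$

and, with high probability, $x$ is $q$-sparse and $\|x-\theta^*-\xi\|\le B$. The vector $\xi$ may depend on the true model. The constant $C_0$ is chosen in the next proof. By (7), $\|\xi\|_\infty\le C_0\varepsilon_n$ and $\|\xi\|\lesssim h^{30}$ with high probability.

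**Lemma 5** *The constants $C_0$, $A$ and $A'$ can be chosen so that the following holds under (3). If $x_1,\dots,x_K$ are computed from disjoint collections of batches and are $B$-accurate with $B\lesssim h^5$, then their refinement is $B'$-accurate with $B'\lesssim h(\varepsilon_n+B)$.*

**Proof of Lemma 5** Write $e_r=x_r-\theta^*=\xi_r+d_r$. The pairs $(x_r,\xi_r)$ are independent of each other and of the new batch. For retained pairs put $w_{ij}=\partial_uf(X_{ij},U_i)$, and define

$$J_l=\frac1m\sum_{\mathcal P_l}w_{ij}D_{ij}D_{ij}^\top\quad(l=1,2),\qquad G=J_2+bb^\top .$$

By Lemma 1, $0\le w_{ij}\lesssim1$, and $w_{ij}\ge c$ when $X_{ij}=\tau$.

*Part 1: a good event.* Let $\mathcal E$ be the event on which the following statements hold.

(E1) Each $e_r$ and $d_r$ is $2q$-sparse, $\|e_r\|\lesssim h^5$ and $\|d_r\|\le B$.

(E2) The bound of Lemma 2(a) holds with $k=2q$.

(E3) For all $i$ and $r$, $|x_r^\top Z_i-U_i|\le h^4$ and $|\theta^{*\top}Z_i-U_i|\le h^4$.

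(E4) $\|J_1-J_2\|_*\lesssim h^4$.

(E5) $c\le v^\top Gv\lesssim1$ for all $2q$-sparse unit vectors $v$.

We show that $\Pr(\mathcal E)\to1$. Accuracy gives (E1), and Lemma 2 gives (E2). Statement (E3) follows from (A2), because $x_r-b$ and $\theta^*-b$ are sparse, have norm $O(h^5)$ and are independent of the batch.

For (E4), fix a sparse unit vector $v$ and average over the coins. Using $\cosh(a+a')\le\cosh(2a)\cosh(2a')$ and (A2), we obtain, for $|t|\le c$ and constants $c_1,c_2$,

$$E\exp\{tm\,v^\top(J_1-J_2)v\}\le E\prod_{i=1}^{2m}\cosh\{c_1t(v^\top Z_i)^2\}\le\exp(c_2mt^2).$$

Chernoff's bound and a net for the $4q$-sparse unit vectors give $\|J_1-J_2\|_*\lesssim\sqrt{q\ln p/m}\lesssim h^4$ with high probability.

The upper bound in (E5) follows from (E2). For the lower bound, fix $v$ and put $v_\perp=v-(b^\top v)b$. If $v_\perp=0$, then $v^\top Gv\ge1$. Otherwise apply Lemma 2(b) to $v_\perp/\|v_\perp\|$ and the second event in (6). Of the resulting $cm$ pairs, at most $2Rh^{-4}=o(m)$ are discarded because of their gap. With probability at least $1-e^{-cm}$, a third of the others fall in $\mathcal P_2$. Then

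$$v^\top Gv\ge c(c\|v_\perp\|-h^4)_+^2+(b^\top v)^2\ge c .$$

A net of sufficiently small constant mesh has $e^{o(m)}$ points. A union bound over it, together with the upper bound, proves (E5).

*Part 2: the fitted hazard.* Fix a window $I$, and let $a(t)$ have entries $h^l\partial_u^lf(t,u_I)/l!$ for $0\le l\le K$. By Lemma 1 and the integral form of Taylor's remainder, for $u$ within $h$ of $I$,

$$f(t,u)=a(t)^\top P(u)+\mathcal R(t,u),\qquad \partial_uf(t,u)=a(t)^\top P'(u)+O(h^K).\tag{8}$$

Here $a$ and $\mathcal R(\cdot,u)$ vanish at zero and have total variations $O(1)$ and $O(h^{K+1})$, respectively.

Since $P[\,\cdot\,]$ is affine in each argument, changing the arguments one at a time gives the exact identity

$$\tilde P(z)-P(\theta^{*\top}z)=\sum_{r=1}^Kg_r(z)\,z^\top e_r,\tag{9}$$

where

$$g_r(z)=\partial_rP[x_1^\top z,\dots,x_{r-1}^\top z,\theta^{*\top}z,\dots,\theta^{*\top}z].$$

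The function $g_r$ does not involve $x_r$, so it is independent of $\xi_r$.

Near $I$, the first and second derivatives of $P[\,\cdot\,]$ are $O(h^{-1})$ and $O(h^{-2})$. By symmetry, $\partial_rP[u,\dots,u]=P'(u)/K$. Suppose that $U_i\in I$ and that $z$ is $Z_i$ or the feature vector of its retained partner. On $\mathcal E$,

$$\tilde P(z)=P(U_i)+O(h^3),\qquad g_r(z)=P'(U_i)/K+O(h^2).\tag{10}$$

We claim that, with high probability and for all windows,

$$\sup_{t\le\tau}\|\hat a(t)-a(t)\|\lesssim h^{-2}(\varepsilon_n+B).\tag{11}$$

First we bound $\tilde\Gamma^{-1}$. Consider polynomials of degree at most $K$ with unit coefficient vector. The measure of the subset of $[0,1]$ on which such a polynomial has absolute value below $\epsilon$ tends to zero with $\epsilon$, uniformly. Thus (6) and the density bound in (A2) give

$$E\{I(U\in I,X=\tau)(v^\top P(U))^2\}\ge ch\qquad\text{for all unit }v\in\mathbb R^{K+1}.$$

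By Hoeffding's inequality and $Y_i(t)\ge Y_i(\tau)$, the matrix $\sum_{U_i\in I}Y_i(t)P(U_i)P(U_i)^\top$ has smallest eigenvalue at least $cmh$, for all $t$ and $I$, with high probability. By (10) it differs from $\tilde\Gamma(t)$ by $O(mh^3)$. Hence $\|\tilde\Gamma(t)^{-1}\|\lesssim1/(mh)$.

By (8),

$$d\hat a-da=\tilde\Gamma^{-1}\sum_{U_i\in I}P(U_i)\Big[dM_i+Y_i\,\mathcal R(dt,\theta^{*\top}Z_i)-Y_i\{\tilde P(Z_i)-P(\theta^{*\top}Z_i)\}^\top da\Big].$$

In the first term, insert the predictable indicator that $\tilde\Gamma(t)^{-1}$ exists and obeys the bound just proved. The resulting martingale has second moment $O(1/(mh))$. Doob's inequality, summed over the $O(1/h)$ windows, bounds its maximum by $O_P(h^{-1}m^{-1/2})=o_P(h^{-2}\varepsilon_n)$. The second term contributes $O(h^K)$.

For the third term, (9) expresses each entry of $\sum_{U_i\in I}Y_i(t)P(U_i)\{\tilde P(Z_i)-P(\theta^{*\top}Z_i)\}^\top$ as $\sum_rv_r^\top e_r$, where

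$$v_r=\sum_{U_i\in I}Y_i(t)P_l(U_i)g_{r,l'}(Z_i)Z_i .$$

The vector $v_r$ is independent of $\xi_r$, and $\|v_r\|_*\lesssim m/h$ on $\mathcal E$. As $t$, $I$ and the indices vary, there are $O(n^2)$ such vectors. By (7) and $p\ge n$, with high probability all of them satisfy

$$|v_r^\top e_r|\le\|v_r\|_*(C_0\varepsilon_n+B).$$

Multiplying by $\|\tilde\Gamma^{-1}\|$ and the total variation of $a$ proves (11).

It follows from (8), (11) and (E2) that

$$\|\hat J-J_2\|_*\lesssim h^{-3}(\varepsilon_n+B)=o(1).\tag{12}$$

So $\hat G=\hat J+bb^\top$ meets the eigenvalue condition of Lemma 4, with $\kappa_1$ and $\kappa_2$ determined by (E5).

*Part 3: the gradient at the truth.* Since $b^\top\theta^*=1$,

$$\nabla Q(\theta^*)=\hat\psi+\frac1K\sum_r\hat Je_r .$$

Substituting (2), (8) and (9) gives

$$\nabla Q(\theta^*)=\nu_0+\sum_{r=1}^KW_re_r+\omega_0,\tag{13}$$

where $\nu_0=m^{-1}\sum_{\mathcal P_1}\mu_{ij}D_{ij}$ and

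$$W_r=\frac{J_2}K-\frac1m\sum_{\mathcal P_1}D_{ij}\Big[\{a(X_{ij})^\top g_r(Z_i)\}Z_i-\{a(X_{ij})^\top g_r(Z_j)\}Z_j\Big]^\top .$$

The vector $\omega_0$ collects three errors.

- The Taylor remainders contribute a scalar $O(h^{K+1})$ to each pair's residual.
- The terms $(\hat a-a)(X_{ij})^\top\{\tilde P(Z_i)-\tilde P(Z_j)\}$ contribute $O(h(\varepsilon_n+B))$ to each residual, by (10) and (11).
- The vectors $(\hat J-J_2)e_r/K$ have $\|\cdot\|_*$ norm $O(h^2(\varepsilon_n+B))$, by (12) and (E1).

Using (E2) for the first two, we obtain $\|\omega_0\|_*\lesssim h(\varepsilon_n+B)$ with high probability.

By (8) and (10), both scalars in braces in $W_r$ equal $w_{ij}/K+O(h^2)$. Hence, on $\mathcal E$,

$$\|W_r\|_*\lesssim\|J_2-J_1\|_*+h^2\lesssim h^2 .\tag{14}$$

The matrix $W_r$ depends only on the new batch, its coins, and $x_1,\dots,x_{r-1}$.

*Part 4: the new noise vector.* Put $\nu=\nu_0+\sum_rW_r\xi_r$. Let $v$ be any $2q$-sparse vector determined by the features of the new batch, the coins, and the outcomes in $\mathcal P_2$. We claim that

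$$\Pr\big(|v^\top\nu|>C_1\varepsilon_n\|v\|,\ \mathcal E\big)=O(p^{-3})\tag{15}$$

for a constant $C_1$ that does not depend on $C_0$ or $A$.

Given the variables that determine $v$, the residuals $\mu_{ij}$ in $\mathcal P_1$ are independent and centered. Statement (E2) and the part of (E3) concerning $\theta^*$ depend only on the features, and under them these residuals are bounded. Hoeffding's inequality therefore gives the bound for $v^\top\nu_0$, with constant $C_1/2$.

Next, $W_r^\top v$ is independent of $\xi_r$. By (7) and (14), on $\mathcal E$ we have $|v^\top W_r\xi_r|\lesssim C_0h^2\varepsilon_n\|v\|$, except with probability $O(p^{-3})$. Since $h\to0$, this proves (15).

On $\mathcal E$, define $\xi_{s_0}=G_{s_0s_0}^{-1}\nu_{s_0}$ and let $\xi$ vanish outside $s_0$. Off $\mathcal E$, put $\xi=0$. For a fixed unit vector $u$, apply (15) with $v$ equal to $G_{s_0s_0}^{-1}u_{s_0}$ on $s_0$ and zero elsewhere, taking $v=0$ if the inverse does not exist. By (E5), $\xi$ satisfies (7) once $C_0$ is a suitable multiple of $C_1$. This fixes $C_0$.

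Let $z=\nu-G\xi$. On $\mathcal E$ it vanishes on $s_0$. For $k\notin s_0$,

$$z_k=\nu_k-G_{ks_0}G_{s_0s_0}^{-1}\nu_{s_0}$$

is a linear form covered by (15), with $\|v\|\lesssim1$. A union bound gives $\|z\|_\infty\lesssim\varepsilon_n$ with high probability.

Finally, put $x^\circ=\theta^*+\xi$. By (13), $\nabla Q(x^\circ)=z+\omega$, where

$$\omega=\omega_0+\sum_rW_rd_r-(\hat J-J_2)\xi .$$

By (12), (14) and $\|\xi\|\lesssim h^{30}$, we have $\|\omega\|_*\lesssim h(\varepsilon_n+B)$ with high probability.

It remains to check (5). The first condition holds for large $A$. The second then holds for large $A'$, since $|x_k^\circ|\ge(A'/L-C_0)\varepsilon_n$ on $s_0$. The left side of the third is $O(h^{10}n/\ln p)=o(q)$. By Lemma 4, with high probability the output is $q$-sparse and lies within $O(h(\varepsilon_n+B))$ of $\theta^*+\xi$. □

**Proof of Theorem 1** For a measurable function $\chi$ with $|\chi|\le1$, define

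$$\Pr(C\ge t\mid Z)=1-\frac t2+\frac{\operatorname{sign}(Z_2)}4\int_0^t\chi(u,Z_1)\,du,\qquad0\le t\le1.$$

This function is decreasing in $t$ and at least $1/4$, so (A1) holds. Conditions (A3) and (A4) are immediate. The features are sub-Gaussian, and $d$-dimensional projections of independent variables with densities bounded by $D$ have densities bounded by $(c'D)^d$ for an absolute constant $c'$ (Rudelson and Vershynin 2015). This gives (A2).

The law of $(X,\delta,Z_1)$ does not depend on $\chi$. Neither, therefore, does the limiting Cox fit on $s_0=\{1\}$, whose hazard we write as $\lambda^*(t\mid z)=\lambda_0^*(t)e^{\beta^*z}$. Let $S(t\mid z)$ and $\lambda(t\mid z)=e^z\phi'(te^z)$ be the true survival and hazard functions given $Z_1=z$.

With bounded covariates and $\Pr(X=\tau)>0$, the misspecified Cox estimate and its scores converge in probability to their population values (Struthers and Kalbfleisch 1986; Lin and Wei 1989). The partial profile score of $Z_2$ at $s_0$ thus converges to

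$$\Phi=E\int_0^1Z_2Y(t)(\lambda-\lambda^*)(t\mid Z_1)\,dt=\frac{E|Z_2|}4\,E\int_0^1\chi(u,Z_1)F(u,Z_1)\,du,$$

where $F(u,z)=\int_u^1S(t\mid z)(\lambda-\lambda^*)(t\mid z)\,dt$.

Choose $\chi=\operatorname{sign}F$. If $\Phi=0$, then $\lambda=\lambda^*$ almost everywhere, so $\phi'(x)$ is proportional to $x^{\beta^*-1}$ on an interval. Since $\phi$ is analytic on $(0,\infty)$ and $\phi(0+)=0$, it would have the excluded form. Hence $\Phi>0$.

The second derivative of the log partial likelihood in any one coordinate is at most $3n$ in absolute value. Adding a feature whose normalized score is $\sigma$ therefore raises its maximum by at least $n\sigma^2/6$. With high probability, the feature that either procedure would add to $s_0$ raises it by at least $n\Phi^2/24$. The EBIC penalty rises by $O(\ln n+\ln p)=o(n)$. So neither procedure stops at $s_0$. □

**Proof of Theorem 2** Lemma 3 and (6) hold with high probability, and we condition on them as above. The estimate $b$ is $O(h^5)$-accurate, with $\xi=0$. By Lemma 5 and induction over the fixed number of levels, an estimate of level $l\le K$ is $B_l$-accurate with

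$$B_l\lesssim h\varepsilon_n+h^{5+l}.$$

Since $h^K\le1/n$, we have $B_K=o(\varepsilon_n)$. With high probability, therefore,

$$\|\hat x-\theta^*-\xi\|=o(\varepsilon_n),\qquad\|\xi\|_\infty\le C_0\varepsilon_n,$$

with $\xi$ supported in $s_0$. For $A'>L(C_0+1)$, this gives the bound in the maximum norm, and (3) gives the correct signs on $s_0$.

Outside $s_0$, the entries of $\hat x$ are $o(\varepsilon_n)$. By Lemma 4, applied in the last refinement, every nonzero entry is at least $c\varepsilon_n$ in absolute value. All entries outside $s_0$ are therefore zero. □

**Proof of Theorem 3** Let $\beta^{(0)}$ have its first $p_0-1$ entries equal to $(p_0-1)^{-1/2}$ and the others zero. For $p_0\le k\le p$, obtain $\beta^{(k)}$ by setting the $k$th entry equal to $\mu=\varepsilon_n/2$. These vectors satisfy the stated conditions and have distinct supports.

Censoring cannot increase the Kullback–Leibler divergence. The divergence of the data under $\beta^{(k)}$ from the data under $\beta^{(0)}$ is thus at most

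$$nE(\mu Z_k+e^{-\mu Z_k}-1)=n(e^{\mu^2/2}-1)\le\tfrac14\ln p .$$

By Fano's inequality, the average error probability is at least $1-(\frac14\ln p+\ln2)/\ln(p-p_0+1)$. This exceeds $1/2$ for large $n$. □
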